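# On the Number of Comparisons Needed to Reduce Max Regret under Every Scaling of the Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret-based preference elicitation asks a user to compare alternatives until one of them has small max regret. For weighted average preference models, max regret can depend heavily on the units chosen for the objectives, and so can the outcome of the dialogue. We show that robustness to *all* choices of units can be achieved at the optimal rate. Given any $n$ alternatives with $p$ objectives, $p^{O(p)}\log(n/\varepsilon)$ comparisons of actual alternatives yield a single recommendation whose max regret is at most $\varepsilon$ times the initial minimax regret, simultaneously for every scaling. No bound on the range or precision of the data is assumed. For each fixed $p\ge3$, the worst-case number of comparisons is $\Theta(\min\{n,\log(n/\varepsilon)\})$, the same order as when one scaling is agreed in advance. An exponential dependence on $p$ is unavoidable. In contrast, the current solution strategy can need on the order of $\varepsilon^{-(p-2)/2}$ comparisons, even if it may rescale the objectives before every query.

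## 1 Introduction

In interactive multi-objective optimisation, max regret is used to choose the next question, to decide when to stop, and to select the recommendation. Wilson [11] showed that it depends on the units of the objectives, and that a change of units can make the ratio of two max regrets arbitrarily large. He proposed as a next step the development of queries and termination conditions that are robust to such changes.

We consider a strong form of this problem. Suppose that every analyst has their own units, and is satisfied once the regret, measured in those units, has fallen to a fraction $\varepsilon$ of its initial value. Can one short dialogue, with one recommendation, satisfy all of them? We allow the user to be shown only alternatives that actually exist.

**Contributions:** Our main result is a deterministic strategy that achieves this with $p^{O(p)}\log(n/\varepsilon)$ comparisons, for arbitrary real data (Theorem 1). We prove lower bounds of order $\log n$ and $\min\{n,\,2^pp^{-1/2}\log(1/\varepsilon)\}$, which hold even for one known scaling. For fixed $p\geq 3$ this determines the query complexity, and shows that robustness to all scalings costs only a constant factor in the worst case (Theorem 2). We also show that no rescaling policy gives the two standard regret-based query strategies a comparable guarantee (Theorem 4).

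**Related work:** Minimax regret [9] underlies the current solution strategy [2] and setwise regret queries [10]. Nanongkai et al. [8] reduce a regret ratio interactively using artificial alternatives. Their ratio is unaffected by units, but depends on the origins of the scales. Xie et al. [12] use only actual alternatives, and obtain optimal bounds for two objectives. If arbitrary hypothetical alternatives may be compared, point location [5] finds an exact optimum with $O(p\log^2p\log n)+p^{1+o(1)}$ expected queries.

The closest work is that of Kane et al. [6, 7] and Cohen-Addad et al. [3], who sort a small set and infer further preferences from its order. The latter find an optimum with $O(k\log k\log n)$ comparisons, where $k$ is a *conic dimension*. They bound $k$ in terms of the bit-length of the data or, for additive error in a fixed scale, their norm. Zilberstein et al. [13] adapt this to elicitation on the unit sphere, using $O(p^2\log^2(1/\varepsilon)\log(p\log(1/\varepsilon)))$ queries. Neither kind of bound is uniform over real data and scalings. Our bound is uniform, and replaces the product of logarithms by a sum.

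We borrow ordered certificates from [3], the testing of a certificate for a majority hypothesis from [4], and a three-dimensional lower bound construction from [7]. The main new ingredient is a result on nested sets of non-negative vectors (Proposition 6).

**Structure of the paper:** Section 2 illustrates the problem, and Section 3 characterises robust termination. Sections 4 and 5 develop the geometry used by the strategy of Section 6. Section 7 gives the lower bounds. Section 8 considers the weaker aim of keeping regret ratios bounded, and Section 9 analyses the standard strategies. Section 10 discusses what remains open.

## 2 Motivating Example

Consider the alternatives $\alpha=(10,0)$, $\beta=(0,10)$ and $\gamma=(6,6)$, and suppose that we stop when the minimax regret has been halved. The user tells us that $\gamma$ is at least as good as $\beta$. The compatible weights vectors then form the cone generated by $(1,0)$ and $(2,3)$.

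One analyst divides the first objective by 100. Her initial minimax regret is $0.1$. After the answer, $\gamma$ minimises max regret, with value $0.04$, so she stops and recommends it.

Another analyst divides the second objective by 100. His initial minimax regret is also $0.1$, but after the answer $\gamma$ has max regret 4. For him, her recommendation is forty times worse than one that needed no questions.

Continuing to a smaller threshold in one scale does not solve this problem in general. Shrinking one unit can magnify the remaining regret without limit, while the initial minimax regret stays bounded. Nevertheless, we will see that in this example $\alpha$ meets the stopping condition of every analyst.

## 3 Preference Models and Robust Termination

Let $p\ge2$ and $[p]=\{1,\dots,p\}$, and let $A\subseteq\mathbb R^p$ be a set of $n\ge2$ alternatives. We write $\mathbb R^p_{\ge}$ and $\mathbb R^p_+$ for the non-negative and the strictly positive vectors, and $e_i$ for the unit vectors. The regret of $\alpha$ for a weights vector $w\in\mathbb R^p_\ge$ is
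$$D_w(\alpha)=\max_{\beta\in A}w\cdot(\beta-\alpha).$$
Preference inputs $\Lambda\subseteq\mathbb R^p$ define the cone $\mathcal W_\Lambda=\{w\in\mathbb R^p_\ge: w\cdot\lambda\ge0\text{ for all }\lambda\in\Lambda\}$.

A rescaling $\sigma\in\mathbb R^p_+$ divides objective $i$ by $\sigma(i)$. By Theorem 1 of [11], max regret in the rescaled space, with weights summing to one, is
$$MR_\sigma(\alpha;\Lambda)=\max_{w\in\mathcal W_\Lambda\setminus\{0\}}\frac{D_w(\alpha)}{w\cdot\sigma}.$$
The minimax regret is $MMR_\sigma(\Lambda)=\min_{\alpha\in A}MR_\sigma(\alpha;\Lambda)$.

**Queries:** The user has an unknown non-zero weights vector. A query presents two elements of $A$, and the user says which has greater utility, or that they are tied. A preference for $\alpha$ over $\beta$ adds $\alpha-\beta$ to $\Lambda$, and a tie adds both differences. Initially $\Lambda=\emptyset$.

**Definition 1** *For $\varepsilon>0$, an alternative $\alpha$ is* $\varepsilon$-robust *given $\Lambda$ if*
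$$MR_\sigma(\alpha;\Lambda)\le\varepsilon\,MMR_\sigma(\emptyset)\quad\text{for all }\sigma\in\mathbb R^p_+ .$$

Let $Q(p,n,\varepsilon)$ be the least number such that, for every set of at most $n$ alternatives, some deterministic strategy always reaches an $\varepsilon$-robust alternative within that many queries. Define $Q_{\mathbf 1}(p,n,\varepsilon)$ in the same way, but requiring the inequality only for $\sigma=\mathbf 1=(1,\dots,1)$. Clearly $Q_{\mathbf 1}\le Q\le n-1$.

The quantifier over scalings can be eliminated. Define the *shortfall vector* $c_\alpha\in\mathbb R^p_\ge$ by $c_\alpha(i)=\max_{\beta\in A}\beta(i)-\alpha(i)$.

**Proposition 1** *An alternative $\alpha$ is $\varepsilon$-robust given $\Lambda$ if and only if $w\cdot c_\alpha\le(1+\varepsilon)\,w\cdot c_\beta$ for all $\beta\in A$ and $w\in\mathcal W_\Lambda$.*

**Proof:** Regret is convex and positively homogeneous in $w$, so $MR_\sigma(\beta;\emptyset)=\max_ic_\beta(i)/\sigma(i)$. Thus $\alpha$ is $\varepsilon$-robust exactly when
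$$D_w(\alpha)\le\varepsilon\,(w\cdot\sigma)\max_i\frac{c_\beta(i)}{\sigma(i)}$$
for all $w\in\mathcal W_\Lambda$, $\beta\in A$ and $\sigma\in\mathbb R^p_+$. The right-hand side is at least $\varepsilon\,w\cdot c_\beta$, and tends to this value for $\sigma=c_\beta+\delta\mathbf 1$ as $\delta\downarrow0$. The condition is therefore $D_w(\alpha)\le\varepsilon\min_\beta w\cdot c_\beta$. Finally, $D_w(\alpha)=w\cdot c_\alpha-\min_\beta w\cdot c_\beta$. □

Robustness can hence be tested with $n$ linear programs, without enumerating extreme points. It is unaffected by the units and origins of the objectives, and by the addition of Pareto-dominated alternatives.

**Example 1** *In Section 2 we have $c_\alpha=(0,10)$, $c_\beta=(10,0)$ and $c_\gamma=(4,4)$. The answer gives $2w(2)\le3w(1)$. This implies $w\cdot c_\alpha\le\frac32w\cdot c_\beta$ and $w\cdot c_\alpha\le\frac32w\cdot c_\gamma$, so $\alpha$ is $\frac12$-robust.*

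In Sections 4–6 we assume $\varepsilon\le1$ and identify each alternative with its shortfall vector $a$. We call $w\cdot a$ its *cost*.

## 4 Discarding Alternatives with Few Comparisons

Suppose that we have guessed the user's order on a set $S$, listed best first. We would like to discard many alternatives by checking a small part of the guess.

**Definition 2** *Let $S\subseteq\mathbb R^p_\ge$ be finite and linearly ordered. A non-empty set $X\subseteq S$ is a* certificate *for $T\subseteq S$ if, for every $w\in\mathbb R^p_\ge$ whose costs are non-decreasing along $X$,*
$$\min_{x\in X}w\cdot x\le(1+\varepsilon)\,w\cdot b\quad\text{for all }b\in T.$$

We give a sufficient condition for small certificates that does not depend on the order. Fix a base point $z\in\mathbb R^p_\ge$. For $J\subseteq[p]$, let $w_J$ be $w$ with its co-ordinates outside $J$ set to zero, and let $\mathbb R^J_\ge$ consist of the non-negative vectors supported on $J$. For finite $U\subseteq\mathbb R^p_\ge$ containing $z$, define
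$$m_U(i)=\max_{a\in U}a(i),\qquad f^J_U(w)=\sum_{i\notin J}w(i)\,m_U(i),$$
$$g_U(w)=\max\Big\{\max_{a\in U}|w\cdot(a-z)|,\ \varepsilon\,|w\cdot z|\Big\}.$$

Thus $g_U(w)$ measures the spread of the costs over $U$, down to relative accuracy $\varepsilon$. All three quantities are non-decreasing in $U$. The function $g_U$ is a seminorm, and $g_U(e_i)\le m_U(i)$. Hence, for $w\in\mathbb R^p_\ge$,
$$|g_U(w)-g_U(w_J)|\le f^J_U(w).\tag{1}$$
Non-negativity also gives, for each $i$,
$$w(i)\,m_U(i)\le\max_{a\in U}w\cdot a\le\tfrac2\varepsilon\,g_U(w).\tag{2}$$

**Definition 3** *Let $z\in S'\subseteq S$ and $P\ge1$. The pair $(S',S)$ is* $(J,P)$-stable *if $m_{S'}(i)>0$ for all $i\in J$, and*

*(a) $g_S(w)\le P\,g_{S'}(w)$ for all $w\in\mathbb R^J_\ge$;*

*(b) $f^J_U(w)\le P\,g_U(w)$ for all $w\in\mathbb R^p_\ge$ and all $U$ with $S'\subseteq U\subseteq S$.*

Condition (a) says that $S$ is not much wider than $S'$ on the objectives in $J$. The other objectives may grow by any amount between $S'$ and $S$, but (b) says that their contributions cannot be hidden by cancellation. Stability is preserved if $P$ is increased. It also passes to every pair $(T',T)$ with $S'\subseteq T'\subseteq T\subseteq S$.

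**Proposition 2** *Let $(S',S)$ be $(J,P)$-stable. For every linear order on $S$ in which $S'$ is an initial segment, $S\setminus S'$ has a certificate of size at most $(p+2)(25pP^2)^p$.*

**Proof:** Put $\eta=1/(6pP)$. By (2), the set $\{w\in\mathbb R^J_\ge:g_{S'}(w)\le1\}$ is compact, and it has non-empty interior in $\mathbb R^J$. The maximum of $|w\cdot y|$ over this set thus defines a norm $\|y\|$ on $\mathbb R^J$. By (a), $\|(a-z)_J\|\le P$ for all $a\in S$. The usual volume bound lets us partition the ball of radius $P$ into at most $(1+4P/\eta)^{|J|}$ cells of diameter at most $\eta$.

For $a\in S\setminus S'$, let $U(a)$ be the initial segment ending with $a$. The *type* of $a$ consists of the cell containing $(a-z)_J$, together with the integers
$$\left\lfloor\frac{a(i)}{\eta\,m_{U(a)}(i)}\right\rfloor\qquad(i\notin J),$$
where $0/0=0$. There are at most $(1+4P/\eta)^p\le(25pP^2)^p$ types.

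Put $z$ in $X$. For each type that occurs, add its first element $a$. Add also elements $x_1,\dots,x_k\in U(a)$, with $k\le p$, such that every vector of $U(a)-z$ is a linear combination of the $x_j-z$ with coefficients in $[-1,1]$. (This is a barycentric spanner [1]: choose a basis of the span with maximum absolute determinant, and apply Cramer's rule.) Then $X$ has the required size.

Let the costs of $w\in\mathbb R^p_\ge$ be non-decreasing along $X$. Take $b\in S\setminus S'$, let $a$ be the first element of its type, and write $U=U(a)$. Since $m_{U(b)}\ge m_U$, equality of types gives $b(i)\ge a(i)-\eta\,m_U(i)$ for $i\notin J$. Using (1) and (b),
$$w\cdot(a-b)\le\eta\,g_{S'}(w_J)+\eta f^J_U(w)\le\eta\big(g_U(w)+2f^J_U(w)\big)\le\frac{g_U(w)}{2p}.$$

Let $\mu=\min_{x\in X}w\cdot x$ and $\Delta=w\cdot a-\mu$. The points $z,x_1,\dots,x_k$ belong to $X$ and come no later than $a$, so their costs lie in $[\mu,\mu+\Delta]$. It follows that $g_U(w)\le p\Delta+\varepsilon\mu$. Therefore
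$$w\cdot b\ge\mu+\Delta-\frac{p\Delta+\varepsilon\mu}{2p}\ge\Big(1-\frac\varepsilon2\Big)\mu\ge\frac\mu{1+\varepsilon}.\qquad\square$$

By (2), every pair is $(\emptyset,2p/\varepsilon)$-stable. This already gives certificates whose size does not depend on the data, but that size is polynomial in $1/\varepsilon$. To obtain a logarithmic bound we need $P$ to be independent of $\varepsilon$.

## 5 Stable Pairs in Nested Sequences

We show that every sufficiently long nested sequence of sets contains a consecutive pair that is stable with $P$ polynomial in $p$. All sets in this section are finite subsets of $\mathbb R^p_\ge$ containing $z$.

The first result says that an objective which grows slowly can be moved into $J$.

**Proposition 3** *Let $(S',S)$ be $(J,P)$-stable, and suppose that $m_S(i)<P\,m_{S'}(i)$ for some $i\notin J$. Then $(S',S)$ is $(J\cup\{i\},3P^2)$-stable.*

**Proof:** The hypothesis implies $m_{S'}(i)>0$, and enlarging $J$ preserves (b). For non-negative $w$ supported on $J\cup\{i\}$ we have $f^J_S(w)\le Pf^J_{S'}(w)$. Using (1) twice, and then (b),
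$$g_S(w)\le g_S(w_J)+f^J_S(w)\le P\big(g_{S'}(w)+2f^J_{S'}(w)\big)\le3P^2g_{S'}(w).\qquad\square$$

The next says that if all the objectives outside $J$ grow quickly, then those in $J$ cannot cancel them.

**Proposition 4** *Let $S^0\subseteq S'\subseteq S$, with $m_{S'}(i)>0$ for $i\in J$, and let $\Gamma\ge1$. Suppose that $g_S\le\Gamma g_{S^0}$ on $\mathbb R^J_\ge$, and that $m_{S'}(i)\ge4p\Gamma\,m_{S^0}(i)$ for every $i\notin J$. Then $(S',S)$ is $(J,4p\Gamma)$-stable.*

**Proof:** Condition (a) is immediate. Let $S'\subseteq U\subseteq S$ and $w\in\mathbb R^p_\ge$. For $a\in U$, (1) gives
$$\begin{aligned}(w-w_J)\cdot a&=w\cdot(a-z)-w_J\cdot(a-z)+(w-w_J)\cdot z\\&\le g_U(w)+\Gamma g_{S^0}(w_J)+f^J_{S^0}(w)\\&\le2\Gamma\big(g_U(w)+f^J_{S^0}(w)\big).\end{aligned}$$
Each term of $f^J_U(w)$ is at most $(w-w_J)\cdot a$ for some $a\in U$. Hence
$$f^J_U(w)\le2p\Gamma g_U(w)+2p\Gamma f^J_{S^0}(w)\le2p\Gamma g_U(w)+\tfrac12f^J_U(w),$$
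which gives (b). □

We measure growth on $J$ by volume. When $m_U(i)>0$ for all $i\in J$, define
$$K_U=\{w\in\mathbb R^J_\ge:g_U(w)\le1\},\qquad\varphi_J(U)=-\log_2\operatorname{vol}_{|J|}(K_U),$$
with $\varphi_\emptyset=0$. This is finite by (2), and non-decreasing in $U$.

**Proposition 5** *Let $S'\subseteq S$, with $m_{S'}(i)>0$ for $i\in J$, and put $v=\varphi_J(S)-\varphi_J(S')$.*

*(i) If $P\geq1$ and $g_S\le Pg_{S'}$ on $\mathbb R^J_\ge$, then $v\le p\log_2P$.*

*(ii) We have $g_S\le2p\,2^v g_{S'}$ on $\mathbb R^J_\ge$.*

**Proof:** We can assume $d=|J|\ge1$. Part (i) follows from $K_{S'}/P\subseteq K_S$.

For (ii), let $\Gamma$ be the maximum of $g_S$ on $K_{S'}$. There is a linear function $\psi$, with $|\psi|\le g_S$, that takes the value $\Gamma$ on $K_{S'}$. It also takes the value 0 there. So $K_S$ lies in the slab $|\psi|\le1$, whose thickness is at most $2/\Gamma$ times the width of $K_{S'}$ in the same direction.

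The volume of a convex body is at least $1/d$ times its width times the volume of any section perpendicular to that direction, as is seen by taking cones over the section. Hence $\operatorname{vol}(K_S)\le(2d/\Gamma)\operatorname{vol}(K_{S'})$, and $\Gamma\le2p\,2^v$. □

Set $P_0=(8p^2)^4$, and let $L$ be the least power of two with
$$L\ge(48p)^{p+1}\log_2(2p/\varepsilon).$$

**Proposition 6** *If $z\in S_0\subseteq S_1\subseteq\dots\subseteq S_L$, then $(S_{t-1},S_t)$ is $(J,P_0)$-stable for some $t$ and $J$.*

**Proof:** It suffices to find a $(J,P_0)$-stable pair $(S_s,S_t)$ with $s<t$. Suppose that there is none.

Call $[s,t]$ a *$J$-window of rate $\rho$* if $\ell=t-s$ is a power of two (possibly 1) and $(S_s,S_t)$ is $(J,2^{\rho\ell})$-stable. By (2), $[0,L]$ is an $\emptyset$-window of rate $(48p)^{-p-1}$. We show that a $J$-window of rate $\rho\le1/(48p)$ yields a $(J\cup\{i\})$-window of rate $48p\rho$, for some $i\notin J$. Applying this $p+1$ times gives a contradiction.

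So let $[s,t]$ be such a window, of length $\ell$. Since $2^\rho\le P_0$, our supposition forces $\ell\ge2$. Put $\theta=8p\rho<1$ and $\varphi(r)=\varphi_J(S_r)$. Proposition 5(i) gives $\varphi(t)-\varphi(s)\le p\rho\ell$.

We first find an endpoint before which growth on $J$ is slow over intervals of every length, as in the rising sun lemma. Choose an integer $u\in[s,t]$ minimising $\varphi(u)-2p\rho u$. Comparison with $t$ gives $2p\rho(t-u)\le p\rho\ell$, so $u\ge s+\ell/2$. For integers $0\le h\le\ell/2$, comparison with $u-h$ gives $\varphi(u)-\varphi(u-h)\le\theta h/4$. By Proposition 5(ii),
$$g_{S_u}\le\Gamma_h\,g_{S_{u-h}}\ \text{ on }\mathbb R^J_\ge,\qquad\text{where }\Gamma_h=2p\,2^{\theta h/4}.\tag{3}$$

Call a power of two $h\le\ell/2$ *good* if $(S_{u-h},S_u)$ is $(J,2^{\theta h})$-stable. The value $\ell/2$ is good, because $\theta\ell/2\ge\rho\ell$. Let $h$ be the smallest good value. By our supposition, $2^{\theta h}>P_0$. Consequently $h\ge2$, and
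$$4p\Gamma_h=8p^2\,2^{\theta h/4}\le2^{\theta h/2}.$$

If $m_{S_{u-h/2}}(i)\ge4p\Gamma_h\,m_{S_{u-h}}(i)$ held for every $i\notin J$, then (3) and Proposition 4 would make $h/2$ good. So there is some $i\notin J$ with
$$m_{S_{u-h/2}}(i)<2^{\theta h}\,m_{S_{u-h}}(i).$$
The pair $(S_{u-h},S_{u-h/2})$ is $(J,2^{\theta h})$-stable, since $h$ is good. By Proposition 3 it is stable for $J\cup\{i\}$, with constant $3\cdot2^{2\theta h}\le2^{6\theta(h/2)}$. Thus $[u-h,u-h/2]$ is a $(J\cup\{i\})$-window of rate $6\theta=48p\rho$. □

## 6 An Elicitation Strategy for All Rescalings

Let $M=(p+2)(25pP_0^2)^p$. Number the alternatives, and break ties in the user's answers by this numbering, so that each weights vector induces a linear *ranking* of $A$. A ranking is determined by the signs of $\binom n2$ linear functions on $\mathbb R^p$. Any $k$ such functions have at most $(2ek)^p$ sign patterns [6, Lemma 2.1], so there are $n^{O(p)}$ rankings.

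The strategy maintains the set $\mathcal O$ of rankings that agree with the answers, a set $S$ of candidates, initially $A$, and a shortlist, initially empty. While $S\ne\emptyset$, it performs the following *round*.

1. If some pair in $S$ is ordered in each way by at least a third of $\mathcal O$, query this pair and end the round.
2. Otherwise, each pair has an orientation shared by more than two thirds of $\mathcal O$. Any three of these orientations hold in a common ranking, so they define a linear order $a_1,\dots,a_r$ on $S$.
3. Find the least $j\ge1$ such that $\{a_{j+1},\dots,a_r\}$ has a certificate $X$ of size at most $M$ for this order. (The value $j=r$ always qualifies.) Query the consecutive pairs of $X\cup\{a_j\}$.
4. If all these answers agree with the order, the round is *successful*. Add the first element of $X\cup\{a_j\}$ to the shortlist, and replace $S$ by $\{a_1,\dots,a_{j-1}\}$.

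Finally, the strategy finds a best element of the shortlist by successive comparisons, and recommends it.

Rescaling changes neither the rankings nor the certificates. If choices are resolved by the numbering, the questions asked are therefore the same in all units.

**Theorem 1** *For every set of $n$ alternatives in $\mathbb R^p$ and every $0<\varepsilon\le1$, this strategy returns an $\varepsilon$-robust alternative after at most $p^{O(p)}\log(n/\varepsilon)$ queries.*

**Proof:** Suppose that $b$ is removed in a round that shortlists $x$. The answers in that round imply $w\cdot x\le(1+\varepsilon)\,w\cdot b$ for all $w\in\mathcal W_\Lambda$. This holds directly if $b=a_j$, and by Definition 2 otherwise. Every alternative is eventually removed. The final comparisons imply that the recommendation costs no more than any shortlisted element, for all $w\in\mathcal W_\Lambda$. So it is $\varepsilon$-robust, by Proposition 1.

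A round that is not successful removes at least a third of $\mathcal O$. The user's ranking is never removed, so there are $O(p\log n)$ such rounds.

List the non-empty values taken by $S$ in reverse order, as $S_0\subset S_1\subset\dots\subset S_k=A$. There are $k+1$ successful rounds. Suppose that $k\ge L$, and choose $z\in S_0$. By Proposition 6, some pair $(S_{t-1},S_t)$ is $(J,P_0)$-stable.

Consider the round that replaced $S_t$ by $S_{t-1}=\{a_1,\dots,a_{j-1}\}$. Here $j\ge2$, since $S_{t-1}$ is non-empty. By Proposition 2, $\{a_j,\dots,a_r\}$ had a certificate of size at most $M$, contradicting the minimality of $j$. Hence there are at most $L$ successful rounds.

Each round asks at most $M$ queries, and the shortlist needs fewer than $L$. The total is at most $M(L+O(p\log n))+L$, which is $p^{O(p)}\log(n/\varepsilon)$. □

The two logarithms add because stability does not refer to the guessed order. Progress made under one guess is retained when that guess is refuted.

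The result also applies when some preferences are already known.

**Corollary 1** *Suppose that the user's weights vector lies in $\mathcal W_{\Lambda_0}$, a cone with $k\geq2$ extreme rays. Then $k^{O(k)}\log(n/\varepsilon)$ further queries yield answers $\Lambda$ and an alternative $\alpha$ with $MR_\sigma(\alpha;\Lambda_0\cup\Lambda)\le\varepsilon\,MMR_\sigma(\Lambda_0)$ for all $\sigma\in\mathbb R^p_+$.*

**Proof:** Let $v_1,\dots,v_k$ generate the rays, and write $y'=(v_1\cdot y,\dots,v_k\cdot y)$ for $y\in\mathbb R^p$. If $w=\sum_jx(j)v_j$ with $x\in\mathbb R^k_\ge$, then $w\cdot\alpha=x\cdot\alpha'$ and $w\cdot\sigma=x\cdot\sigma'$, where $\sigma'\in\mathbb R^k_+$. Apply Theorem 1 to $\{\alpha':\alpha\in A\}$. □

## 7 Lower Bounds for a Single Scaling

In this section $p\ge3$ and $0<\varepsilon\le1/64$. Put
$$T=\lfloor\log_{64}(1/\varepsilon)\rfloor,\qquad q=\binom{p-3}{\lceil(p-3)/2\rceil}=\Theta(2^p/\sqrt p).$$

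We construct $qT$ alternatives, any one of which can be best without disturbing the order of the others. The first three objectives follow the scaled moment curve construction of [7]. The remaining objectives multiply its length by $q$.

**Proposition 7** $Q_{\mathbf 1}(p,n,\varepsilon)\ge\frac12\min\{n-1,\,qT\}$.

**Proof:** Let $N=qT$. Divide $1,\dots,N$ into $T$ consecutive groups of size $q$. Within each group, assign to the indices $l$ distinct sets $Y_l\subseteq\{4,\dots,p\}$ of size $\lceil(p-3)/2\rceil$. Let $H$ be large.

For $l$ in group $j$, put $r_l=8^j(1+l/N)$. Define $a_l$ to have first three co-ordinates $r_l\,(j^2-\frac12,\,-2j,\,1)$, value $H^{3^l}$ on $Y_l$, and value 0 elsewhere. The alternatives are $\alpha_0=0$ and $\alpha_l=-a_l$.

For $k$ in group $t$, define $w_k$ to have first three co-ordinates $(1,t,t^2)$, value $H^{-3^{tq}-1}$ on $Y_k$, and value $H^{-3^{(t-1)q}-1}$ elsewhere. We claim that, for large $H$,
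$$w_k\cdot a_k\le-3,\quad\text{and}\quad w_k\cdot a_l\text{ is positive and strictly increasing over }l\ne k.\tag{4}$$

Write $w_k\cdot a_l=F_l+G_l$, where $F_l=r_l((j-t)^2-\frac12)$ comes from the first three co-ordinates. We have $F_k\le-4$. Outside group $t$, the values $F_l$ are positive and strictly increasing. Indeed, $r_l$ increases within a group. On passing to the next such group, $r_l$ grows by a factor greater than 8, while $(j-t)^2-\frac12$ falls by a factor of at most 7. For $p=3$ this proves (4), since $q=1$ and $G_l=0$.

For $p\ge4$, we have $G_l\to0$ as $H\to\infty$ if $l=k$ or $l$ is in a group before $t$. Consider any other $l$. Then $G_l$ has order $H^{d_l}$, where:

- if $Y_l\ne Y_k$, then $Y_l\not\subseteq Y_k$ and $d_l=3^l-3^{(t-1)q}-1$;
- if $Y_l=Y_k$, then $l>tq$ and $d_l=3^l-3^{tq}-1$.

In both cases $3^{l-1}\le d_l<3^l$. These exponents are positive and strictly increasing, which proves (4).

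Keep only $\alpha_0,\dots,\alpha_{N'}$, where $N'=\min\{n-1,N\}$. We have $MR_{\mathbf 1}(\alpha_0;\emptyset)\le4T8^T$, so the permitted final regret is at most
$$64^{-T}\cdot4T8^T<\frac3{4T^2}.$$

Consider the user with weights vector $e_1$, who ranks the alternatives strictly by index. All alternatives except $\alpha_0$ have regret at least 4 for this user, so $\alpha_0$ must be recommended. Suppose that some $\alpha_k$, $k\ge1$, appears in no query. Then $w_k\in\mathcal W_\Lambda$ by (4). For large $H$ we have $w_k\cdot\mathbf 1\le4T^2$, so $MR_{\mathbf 1}(\alpha_0;\Lambda)\ge3/(4T^2)$, which is too large. Hence all $N'$ of these alternatives must appear, and this takes at least $N'/2$ queries. □

**Proposition 8** $Q_{\mathbf 1}(p,n,\varepsilon)\ge\log_3n$.

**Proof:** Take $\alpha_0=-(1,0,0)$ and $\alpha_k=-(0,4^k,4^{n-k})$ for $1\le k<n$, padded with zeros. Then $MMR_{\mathbf 1}(\emptyset)\le1$.

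For the weights vector $(4,4^{-k},4^{k-n})$, whose sum is at most 5, every alternative except $\alpha_k$ has regret at least 2. For the weights vector $e_2$, every alternative except $\alpha_0$ has regret at least 4. Each of the $n$ alternatives is thus the only acceptable recommendation for some user, and a query has three possible answers. □

Together with Theorem 1 and the bound $Q\le n-1$, these results determine the query complexity.

**Theorem 2** *For each fixed $p\ge3$, uniformly over $n\ge2$ and $0<\varepsilon\le1/64$, both $Q(p,n,\varepsilon)$ and $Q_{\mathbf 1}(p,n,\varepsilon)$ are*
$$\Theta\big(\min\{n,\ \log(n/\varepsilon)\}\big).$$
*The least $C_p$ such that $Q(p,n,\varepsilon)\le C_p\log(n/\varepsilon)$ throughout this range is $\Omega(2^p/\sqrt p)$ and at most $p^{O(p)}$.*

**Proof:** The larger of the two lower bounds is $\Omega(\min\{n,\log(n/\varepsilon)\})$. For the lower bound on $C_p$, take $n=qT+1$ in Proposition 7 and let $\varepsilon\to0$. □

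## 8 Bounded Ratios under Extreme Rescaling

Section 5 of [11] characterises when ratios of max regrets are unbounded over rescalings, in terms of the sets of objectives on which extreme weights vectors vanish. Such sets also govern the number of queries needed to make $MR_\sigma(\alpha;\Lambda)/MMR_\sigma(\emptyset)$ bounded over $\sigma$ for some $\alpha$. For this weaker aim, the base of the exponential is exactly 2.

**Theorem 3** *For every set of $n$ alternatives, $O(p^22^p\log n)$ queries suffice to find a $(4p-1)$-robust alternative. There is a set of $n=\binom p{\lfloor p/2\rfloor}$ alternatives, and a user, for which $(n-1)/2$ queries are needed before any alternative is $\varepsilon$-robust for any finite $\varepsilon$.*

**Proof:** Fix an order on the shortfall vectors, and let $U(a)$ be the initial segment ending with $a$. Give $a$ the type
$$Y(a)=\{i:a(i)\ge m_{U(a)}(i)/(2p)\}.$$
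Let $X$ contain the first element $a$ of each type and, for each $i$, an element of $U(a)$ attaining $m_{U(a)}(i)$. Then $|X|\le(p+1)2^p$.

If the costs of $w$ are non-decreasing along $X$, then $w(i)\,m_{U(a)}(i)\le w\cdot a$ for each such $a$ and all $i$. So $Y(a)$ contributes at least half of $w\cdot a$. Every $b$ of the same type has $b(i)\ge a(i)/(2p)$ on $Y(a)$, whence $w\cdot a\le4p\,w\cdot b$.

Thus $X$ is a certificate for the whole set, with $1+\varepsilon=4p$. Use it in the strategy of Section 6, and stop at the first successful round. There are $O(p\log n)$ rounds.

For the lower bound, list the subsets of $[p]$ of size $\lfloor p/2\rfloor$ as $Y_1,\dots,Y_n$. Let $\alpha_l$ equal $-p^l$ on $Y_l$ and 0 elsewhere, so that $c_{\alpha_l}=-\alpha_l$. The user with weights vector $\mathbf 1$ ranks by index.

Let $w_k$ be the indicator vector of $[p]\setminus Y_k$. It gives $\alpha_k$ cost zero. The other costs $p^l|Y_l\setminus Y_k|$ are positive and strictly increasing in $l$. If $\alpha_k$ has appeared in no query, then $w_k\in\mathcal W_\Lambda$, and by Proposition 1 no other alternative is $\varepsilon$-robust. So all but one of the alternatives must appear. □

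## 9 Standard Query Strategies under Rescaling

The *current solution strategy* compares an alternative $\alpha$ of minimax regret with an alternative that beats $\alpha$ by the largest amount over the compatible normalised weights vectors. The *setwise strategy* asks about a pair $\{\alpha,\beta\}$ that minimises the largest normalised value of $\min\{D_w(\alpha),D_w(\beta)\}$.

As suggested in [11], one can also maximise regret over a compact set $\mathrm R\subseteq\mathbb R^p_+$ of rescalings. A single scaling is a special case. The next result shows that this cannot give the logarithmic rate of Theorem 1, even on data with a small range.

**Theorem 4** *Fix $p\ge3$. For all sufficiently small $\varepsilon$ there is a set of $n=\Theta(\varepsilon^{-(p-2)/2})$ alternatives in $[-\frac32,0]^p$, and a user, for which both strategies need at least $n-1$ queries to reach $MMR_{\mathbf 1}(\Lambda)\le\varepsilon\,MMR_{\mathbf 1}(\emptyset)$. This holds however $\mathrm R$ is chosen before each query.*

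**Proof:** Let $u_1,\dots,u_{n-1}$ be a maximal set of non-negative unit vectors in $\mathbb R^{p-1}$ with pairwise Euclidean distances at least $r$, where $r^2=11\sqrt p\,\varepsilon$. The sphere has dimension $p-2$, so $n=\Theta(r^{-(p-2)})$.

Put $y_k=(3\cdot\mathbf 1-u_k)/2\in[1,\frac32]^{p-1}$. The alternatives are $\alpha_0=-e_1$ and $\alpha_k=-(0,y_k)$, so $MMR_{\mathbf 1}(\emptyset)=1$. The user has weights vector $e_2$, and strictly prefers $\alpha_0$ to all the others.

We show by induction that every query contains $\alpha_0$. If this has held so far, then $e_2,\dots,e_p\in\mathcal W_\Lambda$. Let $s$ be the minimum of $\sigma(i)$ over $\sigma\in\mathrm R$ and $i\ge2$. For the minimising $\sigma$ and $e_i$, the alternative $\alpha_0$ beats every $\alpha_k$ by at least $1/s$ after normalisation. On the other hand, for $j,k\ge1$, all non-zero $w\in\mathbb R^p_\ge$ and all $\sigma\in\mathrm R$,
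$$\frac{w\cdot(\alpha_j-\alpha_k)}{w\cdot\sigma}\le\frac1{2s}.$$

So the strongest opponent of each $\alpha_k$ is $\alpha_0$. Likewise, a pair without $\alpha_0$ has setwise regret at least $1/s$, whereas $\{\alpha_0,\alpha_k\}$ has setwise regret at most $1/(2s)$. Both strategies therefore include $\alpha_0$ in the next query.

Throughout, $MR_{\mathbf 1}(\alpha_k;\Lambda)\ge1$ for $k\ge1$. If $\alpha_k$ has not been queried, then
$$w=\big(\min_{j\ne k}u_k\cdot y_j,\ u_k\big)$$
belongs to $\mathcal W_\Lambda$. It satisfies $w\cdot\mathbf 1\le\frac52\sqrt p$, and
$$D_w(\alpha_0)\ge\min_{j\ne k}\tfrac12(1-u_k\cdot u_j)\ge r^2/4.$$
Hence $MR_{\mathbf 1}(\alpha_0;\Lambda)\ge r^2/(10\sqrt p)>\varepsilon$ until every $\alpha_k$ has been compared with $\alpha_0$. □

On these instances the strategy of Section 6 satisfies every scaling after $O(\log(1/\varepsilon))$ queries.

## 10 Summary and Discussion

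Although max regret depends on the units of the objectives, elicitation need not commit to any units. One dialogue can reduce regret by a prescribed factor in all of them, with a termination condition that can be checked by linear programming. For a fixed number $p\geq3$ of objectives, its worst-case length has the same order as the best possible for a single scaling. The proof of Theorem 4 identifies a weakness of the standard strategies that rescaling does not repair: they can keep returning to one alternative, when the informative comparisons are among its rivals.

We have not determined the exact dependence on $p$. The constant in Theorem 2 lies between order $2^p/\sqrt p$ and $p^{O(p)}$, and we do not know whether the $\log n$ term needs an exponential coefficient when $n$ is very large. Our strategy also addresses the number of questions only. For fixed $p$, exhaustive search over rankings and certificates uses polynomially many linear programs per round, but the constants are far too large for direct use. A practical strategy with the same rate remains to be found.
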